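\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\uz}{\underline{z}}
\newcommand{\uw}{\underline{w}}
\newcommand{\uth}{\underline{\theta}}
\newcommand{\uTh}{\underline{\Theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The Best ORB-Type GRAND Loses Exactly a Constant Factor: Long Random Codes on Regular Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordered reliability bits GRAND (ORBGRAND) and its variants keep the ranks of the channel reliabilities and discard their values. With rank companding, this is known to cost nothing in achievable rate. This work determines what it costs in error probability. The setting is i.i.d.\ uniform random coding at any fixed positive rate below the symmetric capacity, over a binary-input memoryless channel whose reliability has a continuous hazard rate, bounded away from zero and of at most polynomial growth. It is shown that, as the code length grows, the error probability of the best rank-based list of error patterns, divided by that of maximum-likelihood decoding, converges to a finite constant strictly larger than one. The average numbers of queries have the same limiting ratio. The constant is given explicitly through a linear differential equation. For the Gaussian channel under antipodal signaling it is always below $2$, and it tends to $\sqrt2$ when the signal-to-noise ratio grows at a fixed rate. The analysis is then applied to decoders that also read $d$ exact reliabilities at fixed normalized ranks. With the best such ranks the constant becomes $1+\rho(1+\rho)\pi^2/(48d)+o(1/d)$, where $\rho$ is Gallager's parameter.
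\end{abstract}

\section{Introduction}

Guessing random additive noise decoding (GRAND) \cite{grand} applies a list of error patterns (EPs) to the hard-decision vector and stops at the first codeword it meets. The order of the list therefore governs both the error probability and the running time.

On a soft-output channel, the best order depends on the magnitudes of the log-likelihood ratios (LLRs). Soft GRAND (SGRAND) \cite{sgrand} recomputes it for every received block, and is a maximum-likelihood (ML) decoder. Ordered reliability bits GRAND (ORBGRAND) \cite{orb} uses one fixed list, whose coordinates refer to the ranks of the LLR magnitudes. Any decoder with this structure is called ORB-type. Liu et al.\ \cite{liu} found that ORBGRAND comes close to capacity on the additive white Gaussian noise (AWGN) channel. Li and Zhang \cite{cdf} proved that CDF-ORBGRAND, which compands the ranks by the inverse cumulative distribution function (CDF) of the reliability, attains the symmetric capacity. Finite-blocklength expansions for ORBGRAND followed in \cite{fbl,aband}. Error exponents have been derived for the linear reliability channel \cite{lrc}, a model in which the ranks determine the reliabilities, and for soft GRAND under channel uncertainty \cite{razeghi}. Closest to our subject, Wan and Zhang \cite{rs,agp} identified the best ORB-type list for random codes: it sorts the EPs by their average posterior probability. Their simulations leave a small gap to ML decoding, which Wan, Yin and Zhang \cite{fine} reduced by a heuristic use of one or two exact soft values.

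In this paper, we ask how large the gap between the best ORB-type list and ML decoding is. Results on rate leave this open, since two decoders with the same achievable rate can have different error exponents \cite[Example~1]{razeghi}. For long random codes on regular channels (Assumption~\ref{as}), we prove that the ratio of the two error probabilities converges, at every positive rate below the symmetric capacity, to an explicit constant $\kappa\in(1,\infty)$. The result has two sides. A single offline list matches ML decoding in error exponent and in polynomial prefactor at all these rates. On the other hand, every ORB-type decoder, including CDF-ORBGRAND, asymptotically loses at least the factor $\kappa$.

Specifically, $\kappa$ is a power of a normalized Fredholm determinant, attached to the Brownian bridge that describes the fluctuations of the sorted reliabilities. For ML decoding alone, the prefactor and the exact asymptotics of the random coding error probability are known \cite{altug,honda}. Those analyses use the additivity of the decoding metric, which the best ORB-type list lacks. In statistics, H\'ajek \cite{hajek} showed that ranks preserve Bahadur slopes, Savage and Sethuraman \cite{savage} studied the limit law of rank likelihood ratios, and Albers, Bickel and van Zwet \cite{albers} computed deficiencies of rank tests under contiguous alternatives. Our problem requires an exponentially small probability up to a factor $1+o(1)$. We obtain it by observing that the square root of the optimal list cost obeys a triangle inequality, and approximating the decoding problem by a Gaussian one in the resulting metric.

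We then apply the formula in two ways. On the AWGN channel with antipodal signaling, $\kappa<2$ at every signal-to-noise ratio (SNR) and rate, and $\kappa\to\sqrt2$ as the SNR grows at a fixed rate. For a decoder that also reads $d$ exact reliabilities at fixed normalized ranks, the smallest possible value of $\kappa-1$ decays as $1/d$, with a coefficient that depends on the channel and rate only through Gallager's parameter. Both limits are taken after the limit in code length.

Section~\ref{sec:pre} sets up the model and the decoders. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:app} gives the two applications, and Section~\ref{sec:con} concludes. The lemmas and the applications are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

Random variables denoted by Latin letters are set in sans-serif type, and vectors of length $N$ are underlined. The letter $C$ denotes a finite positive constant that may change between occurrences. Unless stated otherwise, it depends only on the channel and the rate. Bounds are asserted for all sufficiently large $N$. Table~\ref{tab} collects some functions used throughout. They satisfy $b'=-p$, $b''=v$, $H'(\theta)=-\theta v(\theta)$ and $v(\theta)\le\min\{1/4,e^{-\theta}\}$.

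\begin{table}[htbp]
\centering
\caption{Recurring functions.}\label{tab}
\begin{tabular}{l|l}
\hline
Symbol & Meaning\\ \hline
$p(\theta)=1/(1+e^{\theta})$ & hard-decision error probability at reliability $\theta$\\
$v(\theta)=p(\theta)(1-p(\theta))$ & variance of the error indicator\\
$b(\theta)=\ln(1+e^{-\theta})$ & its log-partition function\\
$H(\theta)=b(\theta)+\theta p(\theta)$ & its entropy\\
$Q_{\uth}(\uz)=\prod_{i}e^{-\theta_iz_i-b(\theta_i)}$ & law of the EP $\uz\in\{0,1\}^N$ at reliabilities $\uth$\\
$\gamma_k$ & standard Gaussian density on $\mathbb{R}^k$\\ \hline
\end{tabular}
\end{table}

\subsection{System Model}

As in \cite{cdf}, the channel is memoryless, with inputs $\pm1$ and output densities $q^\pm$, and need not be symmetric. There are $M=\lceil e^{NR}\rceil$ codewords of length $N$, with independent and identically distributed (i.i.d.) uniform entries. The rate is fixed, with $0<R<I(\mathsf X;\mathsf Y)$ for uniform $\mathsf X$. The LLR is $\mathsf T=\ln(q^+(\mathsf Y)/q^-(\mathsf Y))$, and $\Psi$ is the CDF of the reliability $|\mathsf T|$. We call the channel regular if it satisfies the following condition.

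\begin{assumption}\label{as}
The reliability is finite and has a continuous density $\psi$ on $[0,\infty)$. For some $c_0,c_1>0$ and all $t\ge0$, we have $\Psi(t)<1$ and
\[
c_0\le\frac{\psi(t)}{1-\Psi(t)}\le c_1(1+t)^{c_1}.
\]
\end{assumption}

The AWGN channel and the Rayleigh fading channel with receiver-side channel state information are regular; see Section~\ref{sec:app}.

Let $\mathsf L_1<\dots<\mathsf L_N$ be the sorted reliabilities of a received block. Let $\mathsf Z_i=1$ if the hard decision of rank $i$ is wrong, and $\mathsf Z_i=0$ otherwise. By Bayes' rule, given the channel output, $\underline{\mathsf Z}$ has law $Q_{\underline{\mathsf L}}$.

\subsection{ORB-Type GRAND and Its Variants}

A list is a bijection $G:\{0,1\}^N\to\{1,\dots,2^N\}$. Query number $G(\uz)$ flips the hard decisions whose ranks $i$ have $z_i=1$. There is no abandonment. We count an error if the codeword of another message is among the first $G(\underline{\mathsf Z})$ candidates. Given $G(\underline{\mathsf Z})=x$, this has probability
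\begin{equation}\label{phi}
\varphi(x)=1-(1-2^{-N}x)_+^{M-1}\le\min\{1,x/n_0\},\qquad n_0=\frac{2^N}{M-1}.
\end{equation}
For $m:\{0,1\}^N\to[0,\infty)$, define the optimal list cost
\[
J(m)=\min_G\sum_{\uz}m(\uz)\,\varphi(G(\uz)).
\]
The minimum is attained by listing in decreasing order of $m$.

\begin{definition}
Let $\cA\subset(0,1)$ be finite. An $\cA$-decoder chooses its list as a function of $(\mathsf L_{\lceil Na\rceil})_{a\in\cA}$. The least ensemble-average error probability and the least average number of queries of an $\cA$-decoder are denoted by $P_{\cA}$ and $W_{\cA}$. When the list may depend on all of $\underline{\mathsf L}$, they are denoted by $P_{\rm ML}$ and $W_{\rm ML}$.
\end{definition}

Both minima are attained by sorting the EPs by their conditional probability given the observed reliabilities, a rule that does not depend on $R$. Three cases are of interest:
\begin{itemize}
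\item The $\emptyset$-decoders are the ORB-type decoders. They include ORBGRAND and CDF-ORBGRAND, and the best one sorts by $\E Q_{\underline{\mathsf L}}(\uz)$ \cite{agp}.
\item Nonempty $\cA$ corresponds to fine-tuning \cite{fine}, with the positions fixed in advance.
\item Sorting by $Q_{\underline{\mathsf L}}(\uz)$ is SGRAND, which attains $P_{\rm ML}$ and $W_{\rm ML}$.
\end{itemize}

\section{Exact Loss of ORB-Type GRAND}\label{sec:main}

A rough count suggests why the loss should be a constant. A typical sorted reliability differs from the corresponding quantile by an amount of order $N^{-1/2}$. Ignoring this difference costs a divergence of order $1/N$ per position, hence of order one per block. Such a cost is invisible in the rate, but it need not vanish. Moreover, decoding errors occur on atypical blocks, so the relevant quantiles are those of a tilted law.

\subsection{Main Result}

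For $\rho\in[0,1]$ and $\alpha=1+\rho$, define the tilted density
\begin{equation}\label{tilt}
f(\theta)=\frac{\alpha\psi(\alpha\theta)}{A}\cdot\frac{(1+e^{-\theta})^\alpha}{1+e^{-\alpha\theta}},\qquad\theta\ge0,
\end{equation}
where $A$ is the normalizing constant. Gallager's function \cite{gallager} is $E_0(\rho)=\rho\ln2-\ln A$. Its derivative $E_0'(\rho)=\ln2-\int Hf$ decreases strictly from $I(\mathsf X;\mathsf Y)$ to the critical rate $R_{\rm cr}=E_0'(1)$. From now on, $\rho$ solves $E_0'(\rho)=R$ if $R>R_{\rm cr}$, and $\rho=1$ otherwise.

Let $g:[0,1)\to[0,\infty)$ be the quantile function of $f$, and put
\[
V(u)=v(g(u))\,g'(u)^2,\qquad\sigma^2=\int_0^\infty\theta^2v(\theta)f(\theta)\dd\theta.
\]
The points of $\cA$ cut $[0,1)$ into intervals. For each such interval $I=[a,a')$, define
\begin{equation}\label{ode}
D_I=\frac{y(a'-)}{a'-a},\qquad\text{where}\quad y''=\alpha Vy,\quad y(a)=0,\quad y'(a)=1.
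\end{equation}
Finally, with $\mathsf U$ uniform on $[0,1)$, let $\tau_\cA^2=\sum_I|I|\operatorname{var}[H(g(\mathsf U))\mid\mathsf U\in I]$.

\begin{theorem}\label{main}
Under Assumption~\ref{as}, for every $0<R<I(\mathsf X;\mathsf Y)$ and every finite $\cA\subset(0,1)$,
\begin{equation}\label{kappa}
\lim_{N\to\infty}\frac{P_\cA}{P_{\rm ML}}=\lim_{N\to\infty}\frac{W_\cA}{W_{\rm ML}}
=\kappa_\cA:=\Biggl(\frac{\sigma^2}{\sigma^2+\alpha\tau_\cA^2}\prod_ID_I\Biggr)^{\rho/2},
\end{equation}
and $1<\kappa_\cA<\infty$. In particular, the best ORB-type decoder loses the factor $\kappa=\kappa_\emptyset$.
\end{theorem}
\begin{IEEEproof}
The proof occupies Section~\ref{sec:proof}.
\end{IEEEproof}

The factor takes one value for all $R\le R_{\rm cr}$. Also, on an output-symmetric channel, the likelihood of a codeword given only the hard decisions and ranks is $\E Q_{\underline{\mathsf L}}(\uz)/N!$, where $\uz$ is its EP. On such channels, $\kappa$ is thus the loss of the best decoder of any kind that sees only signs and ranks.\footnote{Counting a repeated codeword as an error is immaterial here. That event has probability at most $1/n_0$, which is exponentially smaller than \eqref{exact} because $A>1$.}

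\subsection{Proof of Main Result}\label{sec:proof}

We treat the $\cA$-decoder and the ML decoder together, and write $P_e$ for either error probability.

The last fraction in \eqref{tilt} lies in $[1,2]$, so the hazard rate of $f$ obeys bounds of the form in Assumption~\ref{as}. Hence $g$ is continuously differentiable on $[0,1)$, and for some $L$ and every $\beta>0$,
\begin{equation}\label{g}
0<(1-u)g'(u)\le L,\qquad e^{-\beta g(u)}\le C_\beta\bigl(1-\ln(1-u)\bigr)^{-4}.
\end{equation}
Let $\mathsf U_1<\dots<\mathsf U_N$ be uniform order statistics, and set
\[
u_i=\frac i{N+1},\quad\Delta_i=\mathsf U_i-u_i,\quad\Theta_i=g(\mathsf U_i),\quad w_i=g(u_i),\quad p_i=p(w_i),\quad v_i=v(w_i).
\]
We have $Q_{\alpha\uth}=Q_{\uth}^\alpha\prod_i(1+e^{-\theta_i})^\alpha/(1+e^{-\alpha\theta_i})$. Changing measure for each rule of choosing the list, and then minimizing over the rules, gives
\begin{equation}\label{change}
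P_e=A^N\,\E J\bigl(\E[Q_{\uTh}^\alpha\mid\cF]\bigr),
\end{equation}
where $\cF$ represents the order statistics that the decoder reads.

We now put all $N$ on one probability space. The vector $(\mathsf U_{\lceil Na\rceil})_{a\in\cA}$ cuts the sample into $|\cA|+1$ pieces. Rescaled to $[0,1]$, these pieces are uniform order statistics, independent of each other and of that vector. The vector is asymptotically Gaussian, and the quantile process of each piece converges in law to a Brownian bridge \cite[Ch.~3]{sw}. Apply Skorokhod's representation to these $|\cA|+2$ sequences separately, form the product space, and let $\cF$ be the $\sigma$-field of the factor carrying the vector. Then \eqref{change} holds for every large $N$ with this one $\cF$, and
\begin{equation}\label{couple}
\max_i\bigl|\sqrt N\Delta_i-\mathsf B(u_i)\bigr|\to0\quad\text{almost surely}
\end{equation}
for a standard Brownian bridge $\mathsf B=\mathsf B^0+\mathsf B^1$. Here $\mathsf B^0$ is piecewise linear and $\cF$-measurable, while $\mathsf B^1$ is independent of $\cF$ and consists of independent Brownian bridges on the intervals $I$. For ML decoding, we use the same space, let $\cF$ be its full $\sigma$-field, and take $\mathsf B^0=\mathsf B$, $\mathsf B^1=0$.

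Let $\mathcal H=L^2([0,1),v(g(u))\dd u)$. Applying the Gram--Schmidt procedure to $g,1,u,u^2,\dots$ gives an orthonormal basis $e_1=g/\sigma,e_2,\dots$. By \eqref{g}, $\int_0^1V(u)u(1-u)\dd u<\infty$. Therefore $\mathsf h=-g'\mathsf B$ lies in $\mathcal H$, and the covariance operator $K$ of $g'\mathsf B^1$ has finite trace. Write $K_{11}=\langle e_1,Ke_1\rangle$. For an integer $k\ge1$ and a real $r>1$, define $\eta,\xi\in\mathbb R^k$ and a function $F_\eta$ by
\[
\eta_l=\langle\mathsf h,e_l\rangle,\qquad
\xi_l(\uz)=\frac1{\sqrt N}\sum_ie_l(u_i)(z_i-p_i),\qquad
F_\eta(\xi)=\min\bigl\{r,e^{\alpha\langle\eta,\xi\rangle-\alpha|\eta|^2/2}\bigr\}.
\]
With $S=\sigma\sqrt N$, define a scale $s_N$ and a measure $\mu$ on $\mathbb R$:
\[
(s_N,\mu)=\begin{cases}
\bigl(S^{-\alpha}n_0^{-\rho},\ \text{mass $\Gamma(1-\rho)/\rho$ at }0\bigr),&R>R_{\rm cr},\\
\bigl(S^{-1}n_0^{-1},\ \text{Lebesgue measure on }(-\infty,0)\bigr),&R=R_{\rm cr},\\
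\bigl(S^{-1}n_0^{-1},\ \text{Lebesgue measure on }\mathbb R\bigr),&R<R_{\rm cr}.
\end{cases}
\]
For a real function $m$ on $\{0,1\}^N$, let $\|m\|=(J(|m|)/s_N)^{1/2}$. The proof rests on five lemmas, established in Appendices~\ref{app:a}--\ref{app:c}.

\begin{lemma}\label{l:tri}
The functional $J$ is monotone and concave, and $\|\sum_jm_j\|\le\sum_j\|m_j\|$ for every finite family $(m_j)$.
\end{lemma}

\begin{lemma}\label{l:approx}
We have
\[
\lim_{r\to\infty}\limsup_{k\to\infty}\limsup_{N\to\infty}\bigl\|\,\E\bigl|Q_{\uTh}^\alpha-Q_{\uw}^\alpha F_\eta(\xi)\bigr|\,\bigr\|=0.
\]
\end{lemma}

\begin{lemma}\label{l:llt}
For every bounded continuous $F:\mathbb R^k\to[0,\infty)$,
\[
\lim_{N\to\infty}\|Q_{\uw}^\alpha F(\xi)\|^2=\mathcal J(F):=\int n_F(x)^\alpha\mu(\mathrm dx),\qquad
n_F(x)=\int_{\mathbb R^{k-1}}F(x,x')^{1/\alpha}\gamma_k(x,x')\dd x'.
\]
\end{lemma}

\begin{lemma}\label{l:gauss}
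Let $\varsigma^2=1+\alpha\operatorname{var}\eta_1$ and $\Xi=(2\pi)^{-\alpha/2}\varsigma^{-1}\int e^{-\alpha x^2/(2\varsigma^2)}\mu(\mathrm dx)$. Then
\[
\limsup_{k\to\infty}\Biggl|\E\mathcal J\bigl(\E[F_\eta\mid\cF]\bigr)-\Xi\Bigl(\frac{\det(1+\alpha K)}{1+\alpha K_{11}}\Bigr)^{\rho/2}\Biggr|\le\frac C{\ln r}.
\]
\end{lemma}

\begin{lemma}\label{l:det}
For the $\cA$-decoder, $\det(1+\alpha K)=\prod_ID_I$ and $K_{11}=\tau_\cA^2/\sigma^2$.
\end{lemma}

Put $m=Q_{\uTh}^\alpha$ and $\tilde m=Q_{\uw}^\alpha F_\eta(\xi)$. Lemma~\ref{l:tri}, with the Minkowski and Jensen inequalities, gives
\[
\Bigl|\bigl(\E\|\E[m|\cF]\|^2\bigr)^{1/2}-\bigl(\E\|\E[\tilde m|\cF]\|^2\bigr)^{1/2}\Bigr|
\le\bigl(\E\|\E[m-\tilde m|\cF]\|^2\bigr)^{1/2}\le\bigl\|\E|m-\tilde m|\bigr\|.
\]
The random function $\E[F_\eta|\cF]$ is continuous, is bounded by $r$, and does not depend on $N$. Also, $\|\E[\tilde m|\cF]\|^2\le r\|Q_{\uw}^\alpha\|^2$, which is bounded in $N$ by Lemma~\ref{l:llt}. That lemma and bounded convergence thus give $\E\|\E[\tilde m|\cF]\|^2\to\E\mathcal J(\E[F_\eta|\cF])$. Now let $k\to\infty$ and then $r\to\infty$. By \eqref{change} and Lemmas~\ref{l:approx} and~\ref{l:gauss},
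\begin{equation}\label{exact}
P_e=(1+o(1))\,A^Ns_N\,\Xi\,\Bigl(\frac{\det(1+\alpha K)}{1+\alpha K_{11}}\Bigr)^{\rho/2}.
\end{equation}
The constant $\Xi\in(0,\infty)$ is the same for both decoders, and $K=0$ for ML decoding. With Lemma~\ref{l:det}, this proves the first limit in \eqref{kappa}.

Since $1+\alpha\tr K\le\det(1+\alpha K)\le e^{\alpha\tr K}$, we also obtain
\begin{equation}\label{sandwich}
1+\frac{\alpha(\tr K-K_{11})}{1+\alpha K_{11}}\le\kappa_\cA^{2/\rho}\le\frac{e^{\alpha\tr K}}{1+\alpha K_{11}}.
\end{equation}
For the $\cA$-decoder, $K$ has infinite rank because $g'>0$. So $\tr K>K_{11}$, and $1<\kappa_\cA<\infty$.

It remains to count queries. Given $G(\underline{\mathsf Z})=x$, their mean number is $\sum_{0\le j<x}(1-j2^{-N})^{M-1}$, whereas
\[
\varphi(x)=\sum_{0\le j<x}(1-j2^{-N})^{M-1}\Bigl[1-\Bigl(1-\frac1{2^N-j}\Bigr)^{M-1}\Bigr].
\]
The bracket is $(1+o(1))/n_0$ uniformly in $j\le2^N/\sqrt M$. The remaining terms of either sum total at most $2^Ne^{-(M-1)/\sqrt M}=o(1/n_0)$, which is negligible next to the term $j=0$. Hence, uniformly over decoders, the average number of queries is $(1+o(1))n_0$ times the error probability. The second limit in \eqref{kappa} follows.

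\section{Applications to Specific Channels and to Fine-Tuning}\label{sec:app}

\subsection{AWGN and Rayleigh Fading Channels}

Let $\mathsf Y=\sqrt P\,\mathsf X+\mathsf N$ with $\mathsf N\sim\mathcal N(0,1)$. Then $\psi(t)\propto\cosh(t/2)e^{-t^2/(8P)}$. Its hazard rate is continuous, positive and asymptotic to $t/(4P)$, so the channel is regular.

\begin{theorem}\label{awgn}
On this AWGN channel, for all $P>0$ and $0<R<I(\mathsf X;\mathsf Y)$,
\[
1<\kappa<2^{\rho(1+\rho)/2}\le2.
\]
For every fixed $R\in(0,\ln2)$, we have $\lim_{P\to\infty}\kappa=\sqrt2$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:d}.
\end{IEEEproof}

\begin{example}
Let $\mathsf Y=\sqrt P\,\mathsf H\mathsf X+\mathsf N$, where $\mathsf H,\mathsf N\sim\mathcal{CN}(0,1)$ and the receiver knows $\mathsf H$. Given $\mathsf X=1$, the LLR has moment generating function $1/(1-4P(\lambda+\lambda^2))$. It follows that $\psi(t)\propto\cosh(t/2)e^{-t\sqrt{1+1/P}/2}$, so the channel is regular, and
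\[
f(\theta)\propto(1+e^{-\theta})^\alpha e^{-\varepsilon\theta},\qquad\varepsilon=\frac\alpha2\bigl(\sqrt{1+1/P}-1\bigr).
\]
In the variable $\theta=g(u)$, equation \eqref{ode} on $[0,1)$ reads $(y'/f)'=\alpha vy/f$ with $y(0)=0$ and $y'(0)=f(0)$. Since $(\ln f)''=\alpha v$, its solution is $y(\theta)=f(0)f(\theta)\int_0^\theta1/f$. Therefore $D_{[0,1)}=f(0)/\varepsilon$. For $R\le R_{\rm cr}$, this gives
\[
\kappa^2=\frac{2\bigl(P+1+\sqrt{P(P+1)}\bigr)}{P+2}\cdot\frac{\sigma^2}{\sigma^2+2\tau_\emptyset^2}.
\]
\end{example}

\subsection{Fine-Tuning with a Few Soft Values}

By Theorem~\ref{main}, no finite set $\cA$ closes the gap to ML decoding. The next theorem gives the exact speed at which the gap can shrink.

\begin{theorem}\label{tune}
Under Assumption~\ref{as}, for every $0<R<I(\mathsf X;\mathsf Y)$,
\[
\inf_{|\cA|=d}\kappa_\cA=1+\frac{\rho(1+\rho)\pi^2}{48\,d}+o\Bigl(\frac1d\Bigr)\qquad\text{as }d\to\infty.
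\]
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:d}.
\end{IEEEproof}

At rates up to $R_{\rm cr}$, the leading excess is thus $\pi^2/(24d)$ on every regular channel. The proof also shows which ranks to read. Apart from a small fraction placed in the upper tail, the points $a\in\cA$ should make the angles $\arcsin\sqrt{p(g(a))}$ equally spaced.

\section{Conclusion}\label{sec:con}

For long random codes on regular channels, replacing the reliabilities by their ranks multiplies the best error probability and the best average number of queries by the explicit constant \eqref{kappa}. The constant exceeds one, stays below two on the AWGN channel, and approaches one as $1/d$ when $d$ well-placed soft values are restored.

These results concern ensemble averages as $N\to\infty$, and they come without a rate of convergence. They do not cover structured codes or adaptively chosen soft values. Neither do they show that an additive rank metric, such as that of CDF-ORBGRAND, attains $\kappa$. Whether $\kappa$ can be attained by a list that is as easy to generate as that of ORBGRAND remains open.

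\appendices

\section{Proofs of Lemmas \ref{l:tri} and \ref{l:approx}}\label{app:a}

\subsection{Proof of Lemma \ref{l:tri}}

The functional $J$ is a minimum of linear functionals with nonnegative coefficients, so it is monotone and concave. For the triangle inequality we may assume that each $m_j$ is nonnegative and nonzero. Let $G_j$ be optimal for $m_j$, and let $(\pi_j)$ be a positive probability vector. Let $G$ list the EPs in increasing order of $\min_jG_j(\uz)/\pi_j$. At most $\sum_j\pi_jx=x$ patterns have this minimum at most $x$, so $G\le G_j/\pi_j$ for all $j$. Since $\varphi$ is nondecreasing and concave with $\varphi(0)=0$, we get $J(\sum_jm_j)\le\sum_jJ(m_j)/\pi_j$. Choosing $\pi_j\propto J(m_j)^{1/2}$ proves the claim.

\subsection{Proof of Lemma \ref{l:approx}}

We use the notation and the lemmas of Appendix~\ref{app:e}. Let $\Lambda=Q_{\uTh}/Q_{\uw}$ and $\delta_i=\Theta_i-w_i$. Then
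\begin{equation}\label{rem}
\ln\Lambda-\Bigl(\langle\eta,\xi\rangle-\frac{|\eta|^2}2\Bigr)=\sum_i\epsilon_i(z_i-p_i)-\epsilon_0,
\end{equation}
where
\[
\epsilon_i=-\delta_i-\frac1{\sqrt N}\sum_{l\le k}\eta_le_l(u_i),\qquad
\epsilon_0=\sum_i\bigl[b(\Theta_i)-b(w_i)+p_i\delta_i\bigr]-\frac{|\eta|^2}2.
\]
On the indices with $u_i\le1-\varepsilon$, \eqref{couple} gives $\sqrt N\delta_i+\mathsf h(u_i)\to0$ uniformly, almost surely. On the other indices, both $v_i\delta_i^2$ and the nonnegative bracket in $\epsilon_0$ are at most $\delta_i^2e^{-\min\{\Theta_i,w_i\}}$. By Lemma~\ref{l:os}, their expected sum vanishes as $N\to\infty$ and then $\varepsilon\to0$. Moreover, each $v(g)e_l^2$ is bounded and continuous. Passing from Riemann sums to integrals, we obtain, in probability,
\begin{equation}\label{remlim}
\sum_iv_i\epsilon_i^2\to\mathsf E_k,\qquad\epsilon_0\to\mathsf E_k/2,\qquad\text{where }\mathsf E_k=\sum_{l>k}\langle\mathsf h,e_l\rangle^2.
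\end{equation}

Fix $t>0$ and let $\cB=\{\mathcal D(\uTh,\uw)>t\}$. Lemma~\ref{l:os} gives $\Pr[\cB]\le C/t$. Let $\mathsf R$ denote the right side of \eqref{rem}. The function $x\mapsto\min\{r,e^x\}$ is $r$-Lipschitz and bounded by $r$, so
\[
|\Lambda^\alpha-F_\eta(\xi)|\le\one_\cB\Lambda^\alpha+\one_{\cB^c}\frac{1+\Lambda^4}r+2r\min\{1,|\mathsf R|\}.
\]
Multiply by $Q_{\uw}^\alpha$ and take expectations. Bound the first term by Lemma~\ref{l:ui}, and the other two by Lemma~\ref{l:dom} with $\uw'=\uw$. By Lemma~\ref{l:tri} and \eqref{remlim},
\[
\limsup_{N\to\infty}\bigl\|\E|Q_{\uTh}^\alpha-Q_{\uw}^\alpha F_\eta(\xi)|\bigr\|
\le Ct^{-1/8}+C(e^t/r)^{1/2}+C\bigl(r\,\E\min\{1,\mathsf E_k^{1/2}\}\bigr)^{1/2}.
\]
Since $\mathsf E_k\to0$ almost surely, letting $k$, $r$ and $t$ tend to infinity in this order proves the lemma.

\section{Proof of Lemma \ref{l:llt}}\label{app:b}

In this appendix, $\uz$ is drawn from $Q_{\uw}$, and constants may also depend on $k$, $F$ and the fixed frequencies below. Let $\iota=-\ln Q_{\uw}$. Then $\iota=\bar\iota+S\xi_1$, where
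\begin{equation}\label{center}
\bar\iota=\sum_iH(w_i)=N\bigl(\ln2-E_0'(\rho)\bigr)+O(1),\qquad\text{while}\quad\ln n_0=N(\ln2-R)+o(1).
\end{equation}
The $O(1)$ estimate holds because $H\circ g$ is bounded and monotone. By \eqref{g}, $\max_i|e_l(u_i)|=O(\ln N)$. The covariance matrix of $\xi$ tends to the identity, so Lindeberg's theorem shows that $\xi$ converges in law to $\gamma_k$.

\emph{A local limit theorem.} Suppose that $(\lambda_N-\bar\iota)/S\to x$, and let $\xi'=(\xi_2,\dots,\xi_k)$. We claim that $S$ times the law of $(\iota-\lambda_N,\xi')$ converges weakly, on every strip $[-Y,Y]\times\mathbb R^{k-1}$, to $\gamma_k(x,x')\dd y\dd x'$.

We follow the classical smoothing method \cite[Ch.~10]{breiman}. The function $\Omega(y)=(\sin^2y+\sin^2(\sqrt2y))/y^2$ is positive and integrable. It equals $\int\hat\Omega(t)e^{\mathrm ity}\dd t$ for a continuous, compactly supported $\hat\Omega$. For fixed $(t_1,t')\in\mathbb R^k$,
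\begin{equation}\label{fourier}
S\,\E\bigl[\Omega(\iota-\lambda_N)e^{\mathrm it_1(\iota-\lambda_N)+\mathrm i\langle t',\xi'\rangle}\bigr]
=\int\hat\Omega\Bigl(\frac tS-t_1\Bigr)\E\bigl[e^{\mathrm it(\iota-\lambda_N)/S+\mathrm i\langle t',\xi'\rangle}\bigr]\dd t.
\end{equation}
Write $\langle t',\xi'\rangle=\sum_ic_i(z_i-p_i)$, so that $\sum_iv_ic_i^2\le C$. Since $\sin^2(a+c)\ge\frac12\sin^2a-c^2$, the expectation on the right has modulus at most
\[
\exp\Bigl(-2\sum_iv_i\sin^2\frac{tw_i/S+c_i}2\Bigr)\le C\exp\Bigl(-\sum_iv_i\sin^2\frac{tw_i}{2S}\Bigr)\le Ce^{-t^2/C}
\]
for $t/S$ in a fixed compact set. The last step holds because $N^{-1}\sum_iv_i\sin^2(sw_i/2)/s^2$ converges, locally uniformly in $s$, to $\int v(\theta)\sin^2(s\theta/2)s^{-2}f(\theta)\dd\theta$, which is continuous and positive on $\mathbb R$. By dominated convergence, \eqref{fourier} tends to $2\pi\hat\Omega(-t_1)\gamma_1(x)e^{-|t'|^2/2}$. This is the Fourier transform of $\Omega(y)\gamma_k(x,x')\dd y\dd x'$. L\'evy's continuity theorem and the positivity of $\Omega$ prove the claim.

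\emph{Counting patterns.} Let $c(\lambda)$ be the number of $\uz$ with $Q_{\uw}^\alpha F(\xi)>e^{-\alpha\lambda}$, and let
\[
n_N(\lambda)=Se^{-\lambda}c(\lambda)=S\,\E\bigl[e^{\iota-\lambda}\one\bigl(e^{\iota-\lambda}<F(\xi)^{1/\alpha}\bigr)\bigr].
\]
By Lemma~\ref{l:dom}(a), $n_N\le C$, and the region $\iota-\lambda<-Y$ contributes at most $Ce^{-Y}$. On a strip, $\xi_1\to x$ uniformly, and the set $\{e^y=F(x,x')^{1/\alpha}\}$ is null for the limit measure. The claim therefore gives
\begin{equation}\label{count}
n_N(\lambda_N)\to n_F(x)\qquad\text{whenever }(\lambda_N-\bar\iota)/S\to x.
\end{equation}
Put $\Phi(c)=\sum_{j=1}^c\varphi(j)\le c\min\{1,c/n_0\}$. Integrating over level sets,
\begin{equation}\label{layer}
J(Q_{\uw}^\alpha F(\xi))=\int\alpha e^{-\alpha\lambda}\,\Phi(c(\lambda))\dd\lambda.
\end{equation}

\emph{The case $R>R_{\rm cr}$.} Substitute $\lambda=\ln(Sn_0)+y$. By \eqref{center}, \eqref{count} applies with $x=0$. After division by $s_N$, the integrand of \eqref{layer} is $\alpha e^{-\alpha y}\Phi(n_0n_N(\lambda)e^y)/n_0$. It is dominated by $C\min\{e^{-\rho y},e^{(1-\rho)y}\}$. Since $\varphi(n_0t)\to1-e^{-t}$, the limit is
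\[
\int\alpha e^{-\alpha y}\int_0^{n_F(0)e^y}(1-e^{-t})\dd t\dd y
=n_F(0)^\alpha\int_0^\infty\frac{1-e^{-t}}{t^{\alpha}}\dd t=\frac{\Gamma(1-\rho)}\rho\,n_F(0)^\alpha.
\]

\emph{The case $R\le R_{\rm cr}$.} Now $\alpha=2$. Substitute $\lambda=\bar\iota+Sx$. After division by $s_N$, the integrand with respect to $x$ is $2S^2n_0e^{-2\lambda}\Phi(c(\lambda))\le2n_N(\lambda)^2\le Cn_N(\lambda)$. Its tails are uniformly small, because Fubini's theorem gives, for $X>1$,
\[
\int_{|x|>X}n_N(\bar\iota+Sx)\dd x\le C\Pr[|\xi_1|>X-1]+e^{-S}.
\]
If $R<R_{\rm cr}$, or if $R=R_{\rm cr}$ and $x<0$, then \eqref{center} gives $e^\lambda/S\to\infty$ and $c(\lambda)/n_0\to0$. Thus $\Phi(c)=(1+o(1))c(c+1)/(2n_0)$, and the integrand tends to $n_F(x)^2$. If $R=R_{\rm cr}$ and $x>0$, the integrand is at most $CSn_0e^{-\lambda}\to0$. Bounded convergence on $[-X,X]$ finishes the proof.

\section{Proofs of Lemmas \ref{l:gauss} and \ref{l:det}}\label{app:c}

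\subsection{Proof of Lemma \ref{l:gauss}}

Given $\cF$, the vector $\eta$ is Gaussian with some mean $\eta^0$ and covariance $K_k=(\langle e_l,Ke_{l'}\rangle)_{l,l'\le k}$. The vector $\eta^0$ is centered Gaussian, and $\E|\eta^0|^2+\tr K_k\le C$ for all $k$. Let $F^r=\E[F_\eta|\cF]$, and let $F^\infty$ be the same function without the truncation at $r$. Then
\[
\gamma_k(\xi)F^\infty(\xi)^{1/\alpha}=\bigl(\E[\gamma_k(\xi-\eta)^\alpha\mid\cF]\bigr)^{1/\alpha}.
\]
By Gaussian convolution, the right side is $\det(1+\alpha K_k)^{\rho/(2\alpha)}$ times the density of $\mathcal N(\eta^0,1+\alpha K_k)$. With $\varsigma_1^2=1+\alpha K_{11}$, it follows that
\begin{equation}\label{ninf}
n_{F^\infty}(x)^\alpha=\det(1+\alpha K_k)^{\rho/2}(2\pi\varsigma_1^2)^{-\alpha/2}e^{-\alpha(x-\eta_1^0)^2/(2\varsigma_1^2)}.
\end{equation}
Average over $\eta_1^0$, using $\varsigma_1^2+\alpha\operatorname{var}\eta_1^0=\varsigma^2$. This gives
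\[
\E\mathcal J(F^\infty)=\Xi\,\bigl(\det(1+\alpha K_k)/\varsigma_1^2\bigr)^{\rho/2}.
\]
Since $K$ has finite trace, $\det(1+\alpha K_k)\to\det(1+\alpha K)$.

It remains to control the truncation uniformly in $k$. The quantity $1-F^r(\xi)/F^\infty(\xi)$ is at most the probability that $\alpha\langle\eta,\xi\rangle>\ln r$, under the conditional law of $\eta$ reweighted by $\gamma_k(\xi-\eta)^\alpha$. That law is Gaussian, with mean $\eta^0+\alpha K_k(1+\alpha K_k)^{-1}(\xi-\eta^0)$ and covariance at most $K_k$. By Markov's inequality,
\[
1-\frac{F^r(\xi)}{F^\infty(\xi)}\le\frac C{\ln r}\bigl(1+|\eta^0|^2+|\langle\eta^0,\xi\rangle|+\langle\xi,K_k\xi\rangle\bigr).
\]
Under $\mathcal N(\eta^0,1+\alpha K_k)$ conditioned on $\xi_1=x$, the mean of $\xi$ has length at most $C(|x|+|\eta^0|)$, and its covariance has operator norm at most $C$. Using $\tr K_k\le C$ and $t^{1/\alpha}\ge t$ on $[0,1]$, we get
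\[
1\ge\frac{n_{F^r}(x)}{n_{F^\infty}(x)}\ge1-\frac{C(1+x^2+|\eta^0|^2)}{\ln r}.
\]
Since $1-t^\alpha\le2(1-t)$ on $[0,1]$, integration against \eqref{ninf} yields $0\le\E\mathcal J(F^\infty)-\E\mathcal J(F^r)\le C/\ln r$.

\subsection{Proof of Lemma \ref{l:det}}

The Brownian bridge on $I=[a,a')$ has covariance $k_I(u,u')=(u-a)(a'-u')/(a'-a)$ for $u\le u'$. Thus $K=\bigoplus_IK_I$, where $K_I$ is unitarily equivalent to the operator on $L^2(I)$ with kernel $\sqrt{V(u)}\,k_I(u,u')\sqrt{V(u')}$. With $x_0=a$, its Fredholm series is
\begin{equation}\label{series}
\det(1+\alpha K_I)=1+\sum_{n\ge1}\int_{a<x_1<\dots<x_n<a'}\frac{a'-x_n}{a'-a}\prod_{j=1}^n\alpha V(x_j)(x_j-x_{j-1})\dd x_1\cdots\mathrm dx_n.
\end{equation}
Iterating $y(u)=u-a+\alpha\int_a^u(u-x)V(x)y(x)\dd x$ and letting $u\uparrow a'$ gives the same series for $D_I$. This is the classical identity of Gel'fand and Yaglom \cite{gy}.

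Next, $v(g)gg'=-(H\circ g)'$. Hence $\sigma^2K_{11}=\sum_I\iint k_I(u,u')(H\circ g)'(u)(H\circ g)'(u')\dd u\dd u'$. By Hoeffding's covariance identity, the term for $I$ equals $|I|\operatorname{var}[H(g(\mathsf U))\mid\mathsf U\in I]$.

\section{Proofs of Theorems \ref{awgn} and \ref{tune}}\label{app:d}

\subsection{Proof of Theorem \ref{awgn}}

Here $f(\theta)\propto\cosh^\alpha(\theta/2)e^{-\alpha^2\theta^2/(8P)}$. In this proof $F$ denotes the CDF of $f$. We first show that
\begin{equation}\label{haz}
F(\theta)(1-F(\theta))\le\theta f(\theta).
\end{equation}
The function $(\ln f)'$ is concave on $[0,\infty)$ and vanishes at $0$. If $(\ln f)'(\theta)\ge0$, then $f$ is nondecreasing on $[0,\theta]$, and \eqref{haz} follows. Otherwise $(\ln f)'(\theta)=-\lambda<0$, and $(\ln f)'$ is at least $-\lambda$ to the left of $\theta$ and at most $-\lambda$ to its right. Therefore $X=F/f\le(e^{\lambda\theta}-1)/\lambda$ and $Y=(1-F)/f\le1/\lambda$ at $\theta$. Since $XY/(X+Y)$ increases in both arguments,
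\[
\frac{F(1-F)}f=\frac{XY}{X+Y}\le\frac{1-e^{-\lambda\theta}}\lambda\le\theta.
\]
For $\cA=\emptyset$, it follows that
\[
\tr K=\int_0^\infty\frac{vF(1-F)}f\dd\theta\le\int_0^\infty\theta v(\theta)\dd\theta=\ln2.
\]
As $K_{11}>0$, \eqref{sandwich} proves the first assertion.

Now take $\alpha=2$ and let $P\to\infty$. The function $f_0(\theta)=\cosh^2(\theta/2)$ is not integrable, so $F(\theta)\to0$ for each $\theta$. Hence $R_{\rm cr}\to\ln2$, and indeed $\rho=1$ for all large $P$. Since $vf_0=1/4$,
\[
\frac{\tau_\emptyset^2}{\sigma^2}\le\frac{4\int_0^\infty H^2f_0\dd\theta}{\int_0^\infty\theta^2e^{-\theta^2/(2P)}\dd\theta}\to0.
\]
In the variables $\theta_j=g(x_j)$, with $\theta_0=0$, the $n$th integrand of \eqref{series} is
\[
(1-F(\theta_n))\prod_{j=1}^n\frac{2v(\theta_j)(F(\theta_j)-F(\theta_{j-1}))}{f(\theta_j)}
\ \longrightarrow\ \prod_{j=1}^n\frac{2v(\theta_j)}{f_0(\theta_j)}\int_{\theta_{j-1}}^{\theta_j}f_0.
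\]
The product $(1-x_n)\prod_j(x_j-x_{j-1})$ is the covariance determinant of $(\mathsf B(x_j))_j$. By Hadamard's inequality and \eqref{haz}, the integrand is thus at most $\prod_j2\theta_jv(\theta_j)$, whose integral is $(2\ln2)^n/n!$. So we may pass to the limit in the whole series. The result is the iteration series for $z(\infty)$ in the system
\[
y'=f_0z,\qquad z'=2vy/f_0,\qquad y(0)=0,\quad z(0)=1.
\]
Its solution is $y=\sinh\theta$, $z=1+\tanh^2(\theta/2)$. Hence $D_{[0,1)}\to2$ and $\kappa\to\sqrt2$.

\subsection{Proof of Theorem \ref{tune}}

The argument follows the pattern of high-resolution quantization \cite{panter}. Let $\ell(I)=\int_I\sqrt V$. The total length does not depend on the channel:
\[
\ell([0,1))=\int_0^\infty\sqrt{v(\theta)}\dd\theta=\frac\pi2.
\]
The function $V$ is continuous and positive on $[0,1)$. So for each $u^*<1$, uniformly over $I\subset[0,u^*]$ as $|I|\to0$,
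\begin{equation}\label{small}
\tr K_I=\int_IV(u)k_I(u,u)\dd u=(1+o(1))\,\ell(I)^2/6.
\end{equation}

For the upper bound, fix $\varepsilon\in(0,1)$ and $Y>0$. Put $u^*=1-e^{-Y}$ and $n=\lceil\varepsilon d\rceil$. Cut $[0,u^*)$ into $d+1-n$ intervals of equal $\ell$-length. By \eqref{small}, their traces sum to at most $(1+o(1))\pi^2/(24(1-\varepsilon)d)$.

On $[u^*,1)$, let $y=-\ln(1-u)$, and cut into $n$ intervals of equal length $s=1/(n(1+Y))$ in the variable $1/(1+y)$. If $I$ has length $T$ in the variable $y$, then $k_I(u,u)\le(1-u)\min\{1,T\}$. By \eqref{g},
\[
\tr K_I\le C\min\{1,T\}\int_I(1+y)^{-4}\dd y.
\]
For the interval on which $(j-1)s<1/(1+y)\le js$, the integral is at most $j^2s^3$, and $T=1/(sj(j-1))$ if $j\ge2$. Each trace is therefore at most $Cs^2$, and their sum is at most $C/(\varepsilon d(1+Y)^2)$. Apply the right side of \eqref{sandwich}, and let $d\to\infty$, $Y\to\infty$ and $\varepsilon\to0$ in turn. This proves the upper bound.

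For the lower bound, take sets $\cA$ of size $d$ that come within $d^{-2}$ of the infimum, so that $\kappa_\cA\to1$. Then $\max_I|I|\to0$. Otherwise, along a subsequence, a fixed nondegenerate interval $I_0$ would lie inside one of the intervals. By the Markov property of the bridge, $K\ge K_{I_0}$, and so
\[
\tr K-K_{11}\ge\sum_{l\ge2}\langle e_l,K_{I_0}e_l\rangle>0.
\]
Since $K_{11}\le\tau_\emptyset^2/\sigma^2$, this contradicts \eqref{sandwich}.

It follows that $K_{11}\le\tr K\cdot\max_I\langle e_1\one_I,e_1\rangle=o(\tr K)$, and in particular $K_{11}\to0$. By \eqref{sandwich}, $\kappa_\cA^{2/\rho}\ge1+(1-o(1))\alpha\tr K$. For each $u^*<1$, \eqref{small} and the Cauchy--Schwarz inequality give
\[
\tr K\ge(1-o(1))\frac{\ell([0,u^*])^2}{6(d+1)}.
\]
Letting $u^*\to1$ proves the lower bound.

\section{Supporting Lemmas}\label{app:e}

Call $\uw'\in\mathbb R^N$ admissible if $\max_i|w_i'-w_i|\le1$. Define
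\[
\mathcal D(\uth,\uw')=\ln\sum_{\uz}Q_{\uw'}\Bigl(\frac{Q_{\uth}}{Q_{\uw'}}\Bigr)^8=\sum_i\mathcal D(\theta_i,w_i').
\]
For one coordinate, the convexity of $b$ and Taylor's theorem give
\begin{equation}\label{taylor}
0\le\mathcal D(w+\delta,w)=b(w+8\delta)-8b(w+\delta)+7b(w)\le32\delta^2\max_{0\le t\le8}v(w+t\delta)\le8\delta^2.
\end{equation}

\begin{lemma}\label{l:dom}
Let $\uw'$ be admissible, and let $\iota'=-\ln Q_{\uw'}$.

(a) Under $Q_{\uw'}$, the variable $\iota'$ falls in any given unit interval with probability at most $C/S$.

(b) There is a measure $\nu$ on $\{0,1\}^N$ such that $\|Q_{\uw'}^\alpha m\|^2\le C\int m\dd\nu$ for all $m\ge0$. It has total mass at most $C$, and for all $\uth,\underline\epsilon\in\mathbb R^N$,
\[
\int\Bigl(\frac{Q_{\uth}}{Q_{\uw'}}\Bigr)^4\dd\nu\le Ce^{\mathcal D(\uth,\uw')},\qquad
\int\Bigl|\sum_i\epsilon_i(z_i-p(w_i'))\Bigr|\dd\nu\le C\Bigl(\sum_iv(w_i')\epsilon_i^2\Bigr)^{1/2}.
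\]
\end{lemma}
\begin{IEEEproof}
At least $N/C$ odd indices have $w_i\in[2,3]$, and hence $w_i'\in[1,4]$. Apply the Berry--Esseen theorem to these indices, conditionally on the others. It shows that $\sum_{i\text{ odd}}w_i'z_i$ falls in any unit interval with probability at most $C/S$. The same holds for the even indices, and (a) follows.

List the EPs in increasing order of $\iota'$. By (a),
\[
G(\uz)\le\sum_{\uz':\,\iota'(\uz')\le\iota'(\uz)}Q_{\uw'}(\uz')e^{\iota'(\uz')}\le Ce^{\iota'(\uz)}/S.
\]
By \eqref{phi}, $Q_{\uw'}^\rho\varphi(G)\le Cs_N\chi(\iota'-\ln(Sn_0))$, where $\chi=1$ if $\rho=1$, and $\chi(y)=S\min\{e^{-\rho y},e^{(1-\rho)y}\}$ otherwise. So $\nu=Q_{\uw'}\,\chi(\iota'-\ln(Sn_0))$ has the first property in (b).

Sum $\nu$ over the odd coordinates and use the bound on unit intervals. This shows that the marginal of $\nu$ on the even coordinates is at most $C$ times that of $Q_{\uw'}$. The same is true with the parities exchanged. The mass bound follows. For the last two bounds, split the product, respectively the sum, into its odd and even parts, and apply the Cauchy--Schwarz inequality.
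\end{IEEEproof}

\begin{lemma}\label{l:os}
(a) If $\mathsf V\sim\operatorname{Beta}(j,N+1-j)$ with $1\le j\le N$, then $\zeta=(\sqrt{(N+1)\mathsf V}-\sqrt j)^2$ satisfies $\E e^{\zeta/4}\le5$.

(b) Let $\zeta_i$ be this variable for $\mathsf V=1-\mathsf U_i$ and $j=N+1-i$. Let $\beta=\min\{1,1/(16L)\}$ and $\omega_i=e^{-\beta w_i}/(N+1-i)$. Then
\[
\mathcal D(\Theta_i,w_i)\le C\omega_i\zeta_i,\qquad\E\bigl[(\Theta_i-w_i)^2e^{-\min\{\Theta_i,w_i\}}\bigr]\le C\omega_i.
\]
Moreover, $\sum_i\omega_i\le C$ and $\lim_{\varepsilon\to0}\limsup_{N\to\infty}\sum_{i:\,u_i>1-\varepsilon}\omega_i=0$.
\end{lemma}
\begin{IEEEproof}
(a) We have $\Pr[\mathsf V\le x]=\Pr[\operatorname{Bin}(N,x)\ge j]$. Apply Chernoff's bound to both tails, using $j\ln(j/m)-j+m\ge(\sqrt j-\sqrt m)^2$. This gives $\Pr[\zeta'>t]\le2e^{-t}$ for $\zeta'=(\sqrt{N\mathsf V}-\sqrt j)^2$. Since $\zeta\le2\zeta'+2$, we obtain $\E e^{\zeta/4}\le3\sqrt e<5$.

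(b) Put $\delta=\Theta_i-w_i$ and $x=(1-\mathsf U_i)/(1-u_i)$. Then $(\sqrt x-1)^2=\zeta_i/j$, and $|\delta|\le L|\ln x|$ by \eqref{g}.

If $\delta\le0$, then $x\ge1$. By \eqref{taylor}, both $\mathcal D(\Theta_i,w_i)$ and $\delta^2e^{-\Theta_i}$ are at most
\[
32\delta^2\min\{1,e^{-w_i+8|\delta|}\}\le32L^2e^{-\beta w_i}\sqrt x\,\ln^2x\le128L^2e^{-\beta w_i}(\sqrt x-1)^2.
\]
If $\delta>0$, then $x<1$, and the one-coordinate likelihood ratio is at most $1+e^{-w_i}$. Together with \eqref{taylor}, this gives
\[
\mathcal D(\Theta_i,w_i)\le32e^{-w_i}\min\{1,\delta^2\}\le Ce^{-w_i}(1-\sqrt x)^2.
\]
In this case also $\delta^2e^{-w_i}\le L^2e^{-w_i}\ln^2x$. The variable $-\ln\mathsf V$ is a sum of independent exponential variables with means $1/j,\dots,1/N$, so $\E\ln^2x\le3/j$. With (a), this proves both inequalities.

Finally, $\omega_i\le2\int_{u_{i-1}}^{u_i}e^{-\beta g(u)}(1-u)^{-1}\dd u$, where $u_0=0$. By \eqref{g}, this integrand is integrable over $[0,1)$, which proves the last two claims.
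\end{IEEEproof}

The final lemma shows that an event of small probability under the tilted law contributes little to the optimal list cost.

\begin{lemma}\label{l:ui}
Uniformly over events $\cB$, we have $\|\E[\one_\cB Q_{\uTh}^\alpha]\|\le C\Pr[\cB]^{1/8}+o(1)$.
\end{lemma}
\begin{IEEEproof}
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} gives, for $x\ge0$,
\begin{equation}\label{dkw}
\Pr\bigl[\sqrt N\max_i|\Delta_i|>x+1\bigr]\le2e^{-2x^2}.
\end{equation}
Let $\cG=\{\max_i|\Delta_i|\le N^{-1/5}\}$, so that $\Pr[\cG^c]\le e^{-N^{3/5}}$.

On $\cG^c$ we use a maximized likelihood, as in \cite{shtarkov}. Let $\bar Q$ be the pointwise supremum of $Q_{\uth}$ over $0\le\theta_1\le\dots\le\theta_N$. With $n=\lceil\sqrt N\rceil$, round each $p(\theta_i)$ up to a multiple of $1/(2n)$. This yields one of at most $(N+1)^n$ product laws, and $Q_{\uth}$ is at most $(1+1/n)^N$ times that law. Hence $\Sigma=\sum_{\uz}\bar Q(\uz)\le e^{C\sqrt N\ln N}$. Listing by decreasing $\bar Q$ gives $G\le\Sigma/\bar Q$, as in \cite{arikan}. Since $\varphi(x)\le(x/n_0)^\rho$,
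\begin{equation}\label{bad}
J\bigl(\E[\one_{\cG^c}Q_{\uTh}^\alpha]\bigr)\le\Pr[\cG^c]\,n_0^{-\rho}\Sigma^\alpha=o(s_N).
\end{equation}

We next divide $\cG$ into cells, each with its own reference vector. Fix $\varepsilon\in(0,1)$ and an integer $q$, both to be chosen below. Group the indices with $u_i\le1-\varepsilon$ into at most $q$ blocks according to $\lceil qu_i\rceil$. Let $i^*$ be the first index in the block of $i$. The label $\lambda$ of an outcome is the integer vector with entries $\lambda_{i^*}=\lfloor\sqrt N\Delta_{i^*}\rfloor$, one for each block. Let $\cG_\lambda$ be the part of $\cG$ with label $\lambda$. Extend $g$ by zero to negative arguments, and define
\[
w_i^\lambda=g(u_i+\lambda_{i^*}/\sqrt N)\quad\text{if }u_i\le1-\varepsilon,\qquad w_i^\lambda=w_i\quad\text{otherwise}.
\]
The function $g$ is Lipschitz on $(-\infty,1-\varepsilon/2]$, so $\uw^\lambda$ is admissible whenever $\cG_\lambda$ is nonempty.

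For $i>i^*$, the spacing $\mathsf U_i-\mathsf U_{i^*}$ has the Beta law of Lemma~\ref{l:os}(a) with $j=i-i^*$. Let $\zeta_i^*$ be the corresponding variable, and set $\zeta^*_{i^*}=0$. The spacing has mean at most $1/q$, and on $\cG$ it is at most $2/q$. Factoring a difference of squares gives $(\Delta_i-\Delta_{i^*})^2\le6\zeta_i^*/(qN)$ on $\cG$. By \eqref{taylor} and Lemma~\ref{l:os}(b), on $\cG_\lambda$ we therefore have
\[
\mathcal D(\uTh,\uw^\lambda)\le C_\varepsilon+\frac{C_\varepsilon}{qN}\sum_{u_i\le1-\varepsilon}\zeta_i^*+C\sum_{u_i>1-\varepsilon}\omega_i\zeta_i,
\]
where $C_\varepsilon$ does not depend on $q$. Choose $\varepsilon$, and then $q$, so that the coefficients of all the $\zeta_i^*$ and $\zeta_i$ sum to at most $1/8$ for large $N$. Jensen's inequality and Lemma~\ref{l:os}(a) then give
\[
\sum_\lambda\E\bigl[\one_{\cG_\lambda}e^{2\mathcal D(\uTh,\uw^\lambda)}\bigr]\le C.
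\]
Apply Lemma~\ref{l:dom}(b) with $\uw'=\uw^\lambda$, using $x^\alpha\le1+x^4$, and then the Cauchy--Schwarz inequality:
\[
\bigl\|\E[\one_{\cB\cap\cG_\lambda}Q_{\uTh}^\alpha]\bigr\|^2
\le C\,\E\bigl[\one_{\cB\cap\cG_\lambda}e^{\mathcal D(\uTh,\uw^\lambda)}\bigr]
\le C\Pr[\cB\cap\cG_\lambda]^{1/2}\le C\Pr[\cB]^{1/4}\Pr[\cG_\lambda]^{1/4}.
\]
The labels have at most $q$ entries, and they have Gaussian tails by \eqref{dkw}. Hence $\sum_\lambda\Pr[\cG_\lambda]^{1/8}\le C$. Summing over $\lambda$ by Lemma~\ref{l:tri} and adding the contribution \eqref{bad} proves the lemma.
\end{IEEEproof}

\end{document}
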